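# Square-Root Savings in Access-Redundancy Tradeoffs: A Sidon Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $\mathbf x\in\mathbb R^k$ is stored linearly on $(1+\delta)k$ nodes, so that $\mathbf w^T\mathbf x$ can be recovered exactly from $\lambda k$ nodes for every $\mathbf w\in\mathcal A^k$. Here $\mathcal A$ is a fixed set of $q\ge2$ reals, and $k\to\infty$. At $\delta=0$ the best $\lambda$ is $1-1/q$. The covering-design bound of Li and Wootters (2025), which extends from $q=2$ to every $q$, shows that an overhead $\delta$ lowers $\lambda$ by $O(\sqrt\delta)$.

We determine when this bound has the right order as $\delta\to0$: it does if and only if $\mathcal A$ is not a Sidon set. For every non-Sidon set, such as $\{-1,0,1\}$, we give a systematic scheme that saves $\Omega(\sqrt\delta)$. For uniform quantizers, its leading constant is asymptotic to that of the bound as $q\to\infty$. For every Sidon set, such as $\{0,1,3\}$, we prove that no linear scheme saves more than $O(\delta^{1/2+c})$, where $c=c(\mathcal A)>0$.

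## I. Introduction

We study how much a little extra storage helps in quantized linear computation. Data $\mathbf x\in\mathbb R^k$ is encoded into $n$ real symbols. A query $\mathbf w\in\mathcal A^k$ arrives later, and $\mathbf w^T\mathbf x$ must be computed from at most $\ell$ of the symbols. The costs are the *redundancy ratio* $\nu=n/k$ and the *access ratio* $\lambda=\ell/k$.

Let $q=|\mathcal A|$. If we store $\mathbf x$ and the sum of its entries, we can skip every position that carries the most frequent coefficient. This achieves $(\nu,\lambda)=(1,1-1/q)$. The *saving* $\gamma_{\mathcal A}(\delta)$ is the further reduction in $\lambda$ that is possible at $\nu=1+\delta$.

Ho, Bruck and Agrawal [1] and Ramkumar, Raviv and Tamo [2], [3] built schemes from covering codes. Near $\nu=1$, their schemes give savings of order $\delta$. Li and Wootters [4] improved the impossibility result of [2] using covering designs. They state their bound for $q=2$, but the argument applies to any $q$ and gives $\gamma_{\mathcal A}(\delta)=O(\sqrt\delta)$. They leave open whether the gap to the constructions should be closed by better schemes or by a better bound.

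**Our Contributions.** We show that the answer near $\nu=1$ depends on the additive structure of $\mathcal A$. A set is *Sidon* if its nonzero differences are all distinct. All of our results concern exact recovery by linear schemes.

- **Schemes that meet the bound.** If $\mathcal A$ is not Sidon, then $\gamma_{\mathcal A}(\delta)=\Theta(\sqrt\delta)$ as $\delta\to0$ (Theorem 2(a)). For an arithmetic progression, the ratio between our coefficient of $\sqrt\delta$ and that of the bound tends to $1$ as $q\to\infty$ (Theorem 3). The construction also applies to two or more simultaneous $\pm1$ queries (Corollary 2).

- **A polynomially stronger bound in every other case.** If $\mathcal A$ is Sidon, then $\gamma_{\mathcal A}(\delta)=O(\delta^{1/2+c})$ for some $c=c(\mathcal A)>0$ (Theorem 2(b)). This covers non-systematic schemes. No single $c>0$ works for all Sidon sets (Proposition 1).

- **Sets of equal size are not equivalent.** All two-element sets have the same feasible region [2], and [3] suggests that this fails for larger sets. We prove that it fails for every $q\ge3$ (Corollary 1).

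We do not determine the tradeoff at any fixed $\nu>1$, and we have not optimized $c$.

**Outline.** Section II gives definitions, earlier results and tools. Section III states the dichotomy and presents the constructions. Section IV proves the bound for Sidon sets.

## II. Preliminaries

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. We write $\operatorname{agr}(\mathbf u,\mathbf v)$ for the number of positions where $\mathbf u$ and $\mathbf v$ agree. A set in a subscript denotes restriction. Implied constants may depend on $\mathcal A$, and $\tilde O$ also hides powers of $\log(1/\delta)$. The set $\mathcal A$ is Sidon exactly when $\alpha+\alpha'$ determines the multiset $\{\alpha,\alpha'\}$ for all $\alpha,\alpha'\in\mathcal A$.

### A. Problem Statement

We use the model of [2], [4].

**Definition 1 (Protocol).** An $\mathcal A$-protocol with parameters $(k,n,\ell)$ is a matrix $\mathbf D\in\mathbb R^{k\times n}$ such that each $\mathbf w\in\mathcal A^k$ is a linear combination of at most $\ell$ columns. The stored vector is $\mathbf D^T\mathbf x$. The protocol is *systematic* if every unit vector $\mathbf e_i$ is a column.

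**Definition 2 (Saving).** A pair $(\nu,\lambda)$ is *feasible* if it is the limit of $(n/k,\ell/k)$ along protocols with $k\to\infty$. We set
$$\gamma_{\mathcal A}(\delta)=1-1/q-\inf\{\lambda:(1+\delta,\lambda)\text{ is feasible}\}.$$

### B. Prior Work

Let $H_q$ be the $q$-ary entropy function. Define $\gamma_q^*(\delta)\in[0,1-1/q)$ by
$$(1+\delta)\,H_q\!\left(\frac{1-1/q-\gamma^*_q(\delta)}{1+\delta}\right)=1.$$
Expanding $H_q$ at its maximum gives
$$\gamma_q^*(\delta)=\frac{\sqrt{2(q-1)\log q}}{q}\sqrt\delta+O(\delta).\tag{1}$$

**Theorem 1 (Li and Wootters [4], in $q$-ary form).** $\gamma_{\mathcal A}(\delta)\le\gamma_q^*(\delta)$.

We recall their argument, with $2$ replaced by $q$. For $\ell\le t\le n$, there is a family of at most $(1+\log\binom t\ell)\binom n\ell/\binom t\ell$ sets of $t$ columns such that every set of $\ell$ columns lies in one of them [5]. The span of $t$ columns contains at most $q^t$ points of $\mathcal A^k$. If $\lambda<1-1/q$, we may take $t=\lceil q\ell/(q-1)\rceil$. This gives $q^k\le k^{O(1)}\binom n\ell(q-1)^\ell$, and hence $\nu H_q(\lambda/\nu)\ge1$.

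### C. Tools

A random vector $\boldsymbol\zeta$ is *subgaussian* if $\mathbb E e^{\langle\boldsymbol\theta,\boldsymbol\zeta\rangle}\le e^{C\|\boldsymbol\theta\|^2}$ for all fixed $\boldsymbol\theta$, where $C=O(1)$. Such a vector has mean zero.

**Fact 1 (Gram–Schmidt walk [6]).** Let $\|\mathbf v_i\|\le1$ and $y_i\in[-1,1]$ for $i\in[N]$. There are random signs $\sigma_i$ such that $\sum_i(\sigma_i-y_i)\mathbf v_i$ is subgaussian with $C=20$.

**Fact 2 (cf. Russo and Zou [7]).** If $\boldsymbol\zeta$ is subgaussian and $\boldsymbol\theta$ is a jointly distributed random vector, then
$$\mathbb E\langle\boldsymbol\zeta,\boldsymbol\theta\rangle\le2\sqrt{C\,I(\boldsymbol\zeta;\boldsymbol\theta)\,\mathbb E\|\boldsymbol\theta\|^2}.$$

Indeed, the Donsker–Varadhan inequality gives $\mathbb E[x\langle\boldsymbol\zeta,\boldsymbol\theta\rangle-Cx^2\|\boldsymbol\theta\|^2]\le I(\boldsymbol\zeta;\boldsymbol\theta)$ for every $x>0$.

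**Fact 3.** Consider $N$ affine equations on a space of dimension at most $r\le N$. The set of equations that a point satisfies takes at most $(eN/r)^r$ values.

This holds because each such set is determined by at most $r$ of its members.

## III. Main Results

**Theorem 2 (Dichotomy).** Fix a finite set $\mathcal A\subset\mathbb R$ of size $q\ge2$, and let $\delta\to0$.

(a) If $\mathcal A$ is not Sidon, then $\gamma_{\mathcal A}(\delta)=\Theta(\sqrt\delta)$, and systematic protocols achieve this order.

(b) If $\mathcal A$ is Sidon, then $\gamma_{\mathcal A}(\delta)=O(\delta^{1/2+c})$ for some $c=c(\mathcal A)>0$.

**Corollary 1.** For each $q\ge3$, a $q$-term arithmetic progression and a $q$-element Sidon set have different feasible regions.

### A. Dithered Block Construction

Suppose we store the sum of each block of $m$ entries. For a random query, the most frequent coefficient in a block occurs $m/q+\Theta(\sqrt m)$ times on average. A balanced query has no such surplus.

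We restore the surplus by first subtracting a random vector, or *dither*, from the query. All blocks use the same dither, so this costs only $O(1)$ nodes beyond a block construction.

For $\mathbf w\in\mathcal A^m$, let $n_\alpha$ count the entries equal to $\alpha$, and let $n^*=\max_\alpha n_\alpha$. Call $\mathbf w$ *balanced* if $n^*-n_\alpha\le m^{2/3}$ for every $\alpha$.

**Lemma 1.** Fix a distribution $\mu$ on $\mathcal A$, and numbers $g>0$ and $0<p<1/(q\max\mu)$. Let $m$ be sufficiently large. Let $U\subseteq\mathbb R^m$ be a subspace of dimension $d$ that contains $\mathbf 1$, and let $\mathbf z\in\mathbb R^m$ be a finitely supported random vector. Suppose that
$$\operatorname{ex}(\mathbf w):=\mathbb E\max_{\mathbf u\in U}\operatorname{agr}(\mathbf w,\mathbf z+\mathbf u)-\sum_\alpha\mu(\alpha)n_\alpha$$
is nonnegative for all $\mathbf w$, and at least $g\sqrt m$ for balanced $\mathbf w$. Then systematic protocols achieve a saving of at least $(pg\sqrt m-d)/m$ for every $\delta\ge d/m$.

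*Proof.* Let $\mathbf z'$ equal $\mathbf z$ with probability $p$, and $\mathbf 0$ otherwise. With dither $\mathbf 0$, a multiple of $\mathbf 1$ has agreement $n^*$. So $\mathbb E\max_{\mathbf u}\operatorname{agr}(\mathbf w,\mathbf z'+\mathbf u)$ is at least
$$\frac mq+p\operatorname{ex}(\mathbf w)+\sum_\alpha\Big(\frac1q-p\mu(\alpha)\Big)(n^*-n_\alpha)\ \ge\ \frac mq+pg\sqrt m.$$
For unbalanced $\mathbf w$, the inequality holds because the sum is $\Omega(m^{2/3})$.

Now let $k=bm$. We store $\mathbf x$, and the inner products of each block with a basis of $U$. For each possible value of $\mathbf z'$, we also store the inner product of $\mathbf x$ with $(\mathbf z',\dots,\mathbf z')$. This takes $k+bd+O_m(1)$ nodes.

Given a query, averaging over $\mathbf z'$ yields a decomposition
$$\mathbf w=(\mathbf z',\dots,\mathbf z')+(\mathbf u_1,\dots,\mathbf u_b)+\mathbf e,$$
where each $\mathbf u_j\in U$ and $\mathbf e$ has at least $b(m/q+pg\sqrt m)$ zeros. We read $1+bd$ nodes for the first two terms, and one node for each nonzero entry of $\mathbf e$. Let $b\to\infty$, adding unused nodes if $\delta>d/m$. ∎

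Sumsets inside $\mathcal A$ supply good dithers. Suppose $\mathcal X+\mathcal Y\subseteq\mathcal A$. Let $x\in\mathcal X$ and $y\in\mathcal Y$ be independent and uniform, and let $\mu$ be the law of $x+y$. Let $\mathbf G\in\mathbb R^{\mathcal X}$ be a centered Gaussian vector with
$$\operatorname{Cov}(G_v,G_{v'})=\frac1q\sum_{\alpha\in\mathcal A}\operatorname{Cov}\big(1[v+y=\alpha],\,1[v'+y=\alpha]\big).$$

**Lemma 2.** Suppose the largest coordinate of $\mathbf G$ is almost surely unique, and its position is uniform on $\mathcal X$. Then systematic protocols achieve
$$\liminf_{\delta\to0}\frac{\gamma_{\mathcal A}(\delta)}{\sqrt\delta}\ge\frac{\mathbb E\max_vG_v}{q\max\mu}.$$

*Proof.* Take $m=\lceil1/\delta\rceil$ and $U=\operatorname{span}(\mathbf 1)$, and let $\mathbf z$ be uniform on $\mathcal Y^m$. Put $N_v=\operatorname{agr}(\mathbf w,\mathbf z+v\mathbf 1)$. The average of $\mathbb EN_v$ over $v\in\mathcal X$ is $\sum_\alpha\mu(\alpha)n_\alpha$, so $\operatorname{ex}(\mathbf w)\ge0$.

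For balanced $\mathbf w$, the central limit theorem lets us couple $(\mathbf N-\mathbb E\mathbf N)/\sqrt m$ with $\mathbf G$ at expected distance $o(1)$, uniformly in $\mathbf w$. Choose the $v$ that maximizes $G_v$. This $v$ is uniform, so $\operatorname{ex}(\mathbf w)\ge(\mathbb E\max_vG_v-o(1))\sqrt m$. Now apply Lemma 1 with $g$ and $p$ arbitrarily close to their limits. ∎

*Proof of Theorem 2(a).* Since $\mathcal A$ is not Sidon, there are $a\ne b$ and $d\ne0$ with $\{0,d\}+\{a,b\}\subseteq\mathcal A$. Take $\mathcal X=\{0,d\}$ and $\mathcal Y=\{a,b\}$.

The quantity $1[y=a]-1[d+y=a]$ equals $1$ at $y=a$ and is at most $0$ at $y=b$. Hence $G_0-G_d$ has positive variance, and each coordinate is the larger one with probability $1/2$. Lemma 2 gives a saving of $\Omega(\sqrt\delta)$, and Theorem 1 matches it. ∎

For example, take $\mathcal A=\{-1,0,1\}$, $\mathcal X=\{0,1\}$ and $\mathcal Y=\{-1,0\}$. The coefficient of $\sqrt\delta$ is then at least $1/(3\sqrt\pi)\approx0.188$, while (1) allows about $0.699$.

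### B. Uniform Quantizers and Joint Queries

For long progressions, even the constant in (1) is asymptotically correct.

**Theorem 3.** Let $\mathcal A_q$ be a $q$-term arithmetic progression. Then
$$\lim_{q\to\infty}\ \liminf_{\delta\to0}\ \frac{\gamma_{\mathcal A_q}(\delta)}{\gamma_q^*(\delta)}=1.$$

*Proof.* Lemma 2 is unaffected by affine changes of $\mathcal A$, so let $\mathcal A_q=\{0,\dots,q-1\}$. Put $L=\lceil\log q\rceil$ and $J=\lfloor q/L\rfloor$. Take $\mathcal Y=\{0,\dots,L-1\}$ and $\mathcal X=\{0,L,\dots,(J-1)L\}$.

The translates $v+\mathcal Y$ are disjoint. So $\max\mu=1/(JL)$, and the $G_v$ are independent with variance $(1-1/L)/q$. The coefficient in Lemma 2 is therefore $(1-o(1))\sqrt{2\log q/q}$. Compare with (1) and Theorem 1. ∎

In the joint computation problem of [2], $t$ queries in $\{\pm1\}^k$ are answered from one common set of $\ell$ nodes. This is our problem with the vector alphabet $\mathcal A=\{\pm1\}^t$ and $q=2^t$.

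**Corollary 2.** For $t\ge2$ simultaneous $\pm1$ queries, the saving is $\Theta(\sqrt\delta)$. The limit in Theorem 3 also holds for these alphabets as $t\to\infty$.

*Proof.* Theorem 1 and Lemma 2 have the same proofs when the coefficients lie in $\mathbb R^t$. Each dither now takes $t$ nodes, while each block sum still takes one. Use $\mathcal Y=\{\pm1\}^j\times\{0\}^{t-j}$ and $\mathcal X=\{0\}^j\times\{\pm1\}^{t-j}$, with $j=\lfloor\sqrt t\rfloor$. Then $\mu$ is uniform, and the $2^{t-j}$ variables $G_v$ are independent with variance $(1-2^{-j})/q$. ∎

### C. Sidon Sets with Superlinear Savings

The next result shows that $c$ in Theorem 2(b) must depend on $\mathcal A$.

**Proposition 1.** For every even $q\ge6$, some $q$-element Sidon set has $\gamma_{\mathcal A}(\delta)=\Omega(\delta^{1/2+1/(q-2)})$.

*Proof.* Let $q=2t$, and choose $1,b_1,\dots,b_t$ linearly independent over $\mathbb Q$. The set $\mathcal A=\{b_j,\,b_j+j:j\in[t]\}$ is Sidon.

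Index a block by the $t$-subsets $I$ of $[h]$, so that $m=\binom ht$. For uniform $\boldsymbol\sigma\in\{0,1\}^h$, put $u_I=\sum_{j\in I}\sigma_j$ and $z_I=b_{u_I}$, where $b_0=b_1$. The possible vectors $\mathbf u$ span a space $U$ of dimension at most $h$ that contains $\mathbf 1$.

Let $\mu$ be the average of the laws of $z_I$ and $z_I+u_I$. Then $\operatorname{ex}(\mathbf w)\ge\mathbb E|f|/2$, where
$$f(\boldsymbol\sigma)=\operatorname{agr}(\mathbf w,\mathbf z)-\operatorname{agr}(\mathbf w,\mathbf z+\mathbf u).$$
This function has degree at most $t$. Whenever $w_I=b_t$, its Fourier coefficient at $I$ is $\pm2^{-t}$. Thus $\mathbb Ef^2=\Omega(m)$ for balanced $\mathbf w$. Hypercontractivity [8, Ch. 9] gives $\mathbb E|f|\ge e^{-t}(\mathbb Ef^2)^{1/2}$.

Take the least large $h$ with $h/m\le\delta$, so that $\delta=\Theta(h^{1-t})$. Since $t\ge3$, Lemma 1 gives a saving of $\Omega(h^{-t/2})$, as claimed. ∎

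## IV. Lower Bound for Sidon Sets

From now on $\mathcal A$ is Sidon. For a word $\mathbf s$ of length $m$, let $\Phi(\mathbf s)\in\mathbb R^{m\times\mathcal A}$ have entries $1[s_i=\alpha]$. For $\mathbf w\in\mathcal A^m$ we then have $\operatorname{agr}(\mathbf w,\mathbf s)=\langle\Phi(\mathbf w),\Phi(\mathbf s)\rangle$.

For intuition, consider a systematic protocol whose redundant columns span $V$. A hard query is one that has small agreement with every $\mathbf v\in V$. If the vectors $\Phi(\mathbf v)$ lay in a small subspace, we could choose $\Phi(\mathbf w)-\mathbf 1/q$ nearly orthogonal to it. They need not, since $\Phi$ is nonlinear for $q\ge3$.

Section IV-A shows that this becomes approximately true once a little information about $\mathbf v$ is revealed. Section IV-B constructs the hard query, and Section IV-C treats general protocols.

### A. Indicator Vectors in a Subspace

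Let $\mathbf s$ and $Y$ be jointly distributed. *Replicas* $\mathbf s^0,\mathbf s^1,\dots$ are conditionally independent samples from the law of $\mathbf s$ given $Y$.

**Proposition 2.** There is $K=K(\mathcal A)\ge2$ with the following property. Let $0<\epsilon\le1/2$ and $r\ge1/\epsilon$, and let $V\subseteq\mathbb R^m$ be a subspace of dimension at most $r$. Then there is a subspace $W$ of dimension at most $\epsilon^{-K}r$ such that the following holds.

Let $V'\supseteq V$ satisfy $\dim V'-\dim V\le\epsilon^Kr$, and let $\mathbf s$ be any random element of $\mathcal A^m\cap V'$. Then there is $Y$ with $I(\mathbf s;Y)=O(\epsilon r)$ and
$$\mathbb E\operatorname{dist}\big(\Phi(\mathbf s^1)-\Phi(\mathbf s^0),W\big)^2\le\epsilon m.$$

It is essential that $W$ does not depend on the law of $\mathbf s$.

We build $Y$ from a Gaussian observation, as in stochastic localization [9], and from the pinning argument of [10], [11]. Let $h=\lceil\epsilon r\rceil$ and $\sigma=\sqrt{h/m}$. Put $\mathbf Z=\sigma\mathbf s+\mathbf N$, where $\mathbf N$ is an independent standard Gaussian vector. For independent uniform indices $i,j_1,\dots,j_h$, the chain rule gives
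$$\sum_{u\le h}\mathbb E\,I(s_i;s_{j_u}\mid\mathbf Z,s_{j_1},\dots,s_{j_{u-1}})\le\log q.$$
So there is a set $J$ of fewer than $h$ indices such that $Y=(\mathbf Z,\mathbf s_J)$ satisfies
$$I(\mathbf s;Y)=O(h),\qquad\sum_{i,j}I(s_i;s_j\mid Y)=O(m^2/h).\tag{2}$$
We fix this $Y$ for each law of $\mathbf s$. For a polynomial $F(v_0,v_1,\dots)$, let $F[\mathbf s]$ be the vector with entries $F(s_i^0,s_i^1,\dots)$. Implied constants in this subsection may depend on the polynomials involved.

**Definition 3.** $F$ is *compressible* if for every $a\ge1$ there is $b\ge1$ with the following property. For all $\epsilon,r,m,V$ as above, some subspace $W\subseteq\mathbb R^m$ of dimension at most $\epsilon^{-b}r$ satisfies
$$\mathbb E\operatorname{dist}(F[\mathbf s],W)^2\le\epsilon^am$$
for every $V'\supseteq V$ with $\dim V'-\dim V\le\epsilon^br$ and every random $\mathbf s\in\mathcal A^m\cap V'$.

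Constant factors in these bounds do not matter, because $\epsilon\le1/2$. Compressible polynomials form a vector space that is closed under permuting the variables.

The polynomial $v_1-v_0$ is compressible, with $W=V$. To see this, let $\boldsymbol\Sigma=\operatorname{Cov}(\mathbf s\mid Y)$. Pinsker's inequality and (2) give $\mathbb E\|\boldsymbol\Sigma\|_F^2=O(m^2/h)$. If $\mathbf Q$ projects onto $V'\cap V^\perp$, the error is
$$2\,\mathbb E\operatorname{tr}(\mathbf Q\boldsymbol\Sigma)=O\big(m\sqrt{\epsilon^br/h}\big),$$
which is small enough for large $b$.

The next lemma is the main use of the Sidon property.

**Lemma 3 (Product rule).** Let $F,G$ be compressible polynomials that do not involve $v_2$. Obtain $F',G'$ by replacing $v_1$ with $v_2$. Then $(F-F')(G-G')$ is compressible.

*Proof.* Let $\mathbf u=((F-F')(G-G'))[\mathbf s]$. Let $\mathbf t$ be the list of the replicas involved, other than $\mathbf s^1$ and $\mathbf s^2$. We first control a conditional mean of $\mathbf u$.

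**Claim 1.** Let $\eta$ be any fixed positive power of $\epsilon$. For some $b$, there is $W$ of dimension at most $\epsilon^{-b}r$ such that, for all $V'$ and $\mathbf s$ as in Definition 3,
$$\mathbb E\operatorname{dist}\big(\mathbb E[\mathbf u\mid Y,\mathbf t],W\big)^2=O(\eta m).$$

We deduce the lemma from the claim, and then prove the claim. If $m\le2r$ we take $W=\mathbb R^m$, so assume $m>2r\ge\dim V'$. Let $\mathbf R$ be the projection of $\mathbf u$ onto $W^\perp$. We must bound $\mathbb E\|\mathbf R\|^2=\sum_i\mathbb E[R_iu_i]$.

Let $\mathbf P$ project onto $V'$, and put $\beta^2=2r/(\epsilon^{2a}m)$. At most $\epsilon^{2a}m$ indices have $P_{ii}>\beta^2$. By Cauchy–Schwarz, they contribute $O(\epsilon^am)$.

Fix any other index $i$. By adding a vector orthogonal to $V'$ to $\mathbf P\mathbf e_i$, we obtain $\mathbf b$ with $\|\mathbf b\|=\beta$ and $\langle\mathbf b,\mathbf s\rangle=s_i$. Split $Y$ into $(\xi,y)$. Here $y=\langle\mathbf b,\mathbf Z\rangle/\beta$, while $\xi$ consists of $\mathbf s_J$ and the part of $\mathbf Z$ orthogonal to $\mathbf b$. Then $y$ is $\tau s_i$ plus a standard Gaussian independent of $(\mathbf s,\xi)$, where $\tau=\sigma/\beta\in[\epsilon^{a+1},1]$.

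Condition on $\xi$. Let $\mu$ be the conditional law of $\mathbf s$, let $p_\alpha=\mu(s_i=\alpha)$, and let $\varphi$ be the standard Gaussian density. If $N$ replicas are involved, their joint density with $y$, relative to $\mu^{\otimes N}\otimes dy$, is
$$\Big(\sum_\alpha p_\alpha\varphi(y-\tau\alpha)\Big)^{1-N}\prod_j\varphi(y-\tau s_i^j)=\varphi(y)\,e^{O(1+|y|)}.\tag{3}$$
This depends on the replicas only through their $i$th entries. Therefore
$$\kappa_{\alpha\alpha'}(\mathbf t)=p_\alpha p_{\alpha'}\,\mathbb E[R_i\mid\xi,y,\mathbf t,\ s_i^1=\alpha,\ s_i^2=\alpha']$$
does not depend on $y$. It is symmetric in $\alpha,\alpha'$, because $\mathbf u$ is symmetric in $\mathbf s^1,\mathbf s^2$.

The entry $u_i$ is a bounded function of $(s_i^1,s_i^2,\mathbf t)$. Integrating (3) over $y$ gives
$$\big|\mathbb E[R_iu_i\mid\xi]\big|\le O(1)\int\sum_{\alpha,\alpha'}|\kappa_{\alpha\alpha'}|\ d\mu^{\otimes(N-2)}.\tag{4}$$
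Restricting (3) to $y\in[0,1]$ shows that the mean of $|\mathbb E[R_i\mid Y,\mathbf t]|$, given $\xi$, is at least
$$\Omega(1)\int\!\!\int_0^1\Big|\sum_{\alpha,\alpha'}\kappa_{\alpha\alpha'}\,e^{-\tau^2(\alpha^2+\alpha'^2)/2}\,e^{\tau(\alpha+\alpha')y}\Big|\,dy\ d\mu^{\otimes(N-2)}.\tag{5}$$

Since $\mathcal A$ is Sidon, the $d=\binom{q+1}2$ unordered pairs give distinct exponents. Evaluate the sum at $y,\,y+1/d,\dots,y+(d-1)/d$, for $y\in[0,1/d]$. This is a Vandermonde system whose nodes are bounded and $\Omega(\tau)$ apart, so its inverse has norm $O(\tau^{-d})$. The inner integral in (5) is thus $\Omega(\tau^d)\sum|\kappa_{\alpha\alpha'}|$. Comparing with (4),
$$|\mathbb E[R_iu_i]|\le O(\tau^{-d})\ \mathbb E\big|\mathbb E[R_i\mid Y,\mathbf t]\big|.$$
Sum over $i$ and apply Claim 1. We get $\mathbb E\|\mathbf R\|^2=O(\epsilon^a+\tau^{-d}\sqrt\eta)\,m$. Taking $\eta$ to be a high power of $\epsilon$ proves the lemma.

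We now prove Claim 1. Write $\mathbb E_*$ for expectation given $(Y,\mathbf t)$. Put $\mathbf f=F[\mathbf s]-\mathbb E_*F[\mathbf s]$ and $\mathbf g=G[\mathbf s]-\mathbb E_*G[\mathbf s]$. Their entries are bounded, and $\mathbb E_*u_i=2\,\mathbb E_*f_ig_i$.

Let $\boldsymbol\Sigma=\mathbb E_*\mathbf f\mathbf f^T$. Under the conditioning, $f_i$ is a function of $s_i^1$, so (2) again gives $\mathbb E\|\boldsymbol\Sigma\|_F^2=O(m^2/h)$. Let $\mathbf T$ project onto the eigenspaces of $\boldsymbol\Sigma$ with eigenvalue at most $\Lambda=m/(\eta h)$. Then
$$\mathbb E\|\mathbf f-\mathbf T\mathbf f\|^2\le\mathbb E\|\boldsymbol\Sigma\|_F^2/\Lambda=O(\eta m).$$
Compressibility of $F$ gives a fixed projection $\mathbf Q_1$ with $\mathbb E\|\mathbf f-\mathbf Q_1\mathbf f\|^2\le\eta m$. Its rank is at most some $d_1$ with $r\le d_1\le\epsilon^{-O(1)}r$. The vector $\hat{\mathbf f}=\mathbf Q_1\mathbf T\mathbf f$ satisfies
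$$\mathbb E\|\mathbf f-\hat{\mathbf f}\|^2=O(\eta m),\qquad\mathbb E_*\hat{\mathbf f}\hat{\mathbf f}^T\preceq\Lambda\mathbf Q_1.$$
Discard the at most $\eta m$ indices with $(\mathbf Q_1)_{ii}>d_1/(\eta m)$, at a cost of $O(\eta m)$. On the remaining indices, $\mathbb E_*\hat f_i^2\le B:=d_1/(\eta^2h)$.

Next apply compressibility of $G$ at a finer precision. It gives a fixed projection $\mathbf Q_2$ of rank $d_2\le\epsilon^{-O(1)}r$ with $\mathbb E\|\mathbf g-\mathbf Q_2\mathbf g\|^2\le\eta m/B$. Let $\mathbf A=\mathbb E_*\hat{\mathbf f}\mathbf g^T$. For each remaining $i$, Cauchy–Schwarz gives
$$\big(\mathbb E_*f_ig_i-(\mathbf Q_1\mathbf A\mathbf Q_2)_{ii}\big)^2\le O(1)\,\mathbb E_*(f_i-\hat f_i)^2+2B\,\mathbb E_*(\mathbf g-\mathbf Q_2\mathbf g)_i^2.$$
These errors have expected sum $O(\eta m)$. We also have $\|\mathbf A\|_F^2\le\Lambda\,\mathbb E_*\|\mathbf g\|^2=O(\Lambda m)$.

Finally, consider the fixed linear map $\mathbf A\mapsto((\mathbf Q_1\mathbf A\mathbf Q_2)_{ii})_i$, taken over the remaining indices. Its squared singular values sum to
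$$\sum_i(\mathbf Q_1)_{ii}(\mathbf Q_2)_{ii}\le\frac{d_1d_2}{\eta m}.$$
Let $W$ be spanned by its left singular vectors with squared singular value above $\eta/\Lambda$. Then $\dim W\le d_1d_2/(\eta^3h)\le\epsilon^{-O(1)}r$. The image of our $\mathbf A$ is at squared distance $O(\eta m)$ from $W$. This proves the claim. ∎

**Lemma 4.** Every polynomial in the differences $t_j=v_j-v_0$ with zero constant term is compressible.

*Proof.* We treat homogeneous polynomials by induction on the degree $d$. The case $d=1$ was proved above.

Let $d\ge2$. Let $\omega$ be a linear functional on the degree-$d$ forms in $t_1,t_2,\dots$ that vanishes on the compressible ones. It suffices to show that $\omega=0$. By Lemma 3 and the induction hypothesis,
$$\omega\big(P\,(t_i^{e-1}-t_j^{e-1})(t_i-t_j)\big)=0\tag{6}$$
whenever $e\ge2$ and $P$ is a monomial of degree $d-e$ free of $t_i,t_j$.

Polarizing the case $e=2$ gives $\omega(P(t_i-t_j)(t_{i'}-t_{j'}))=0$ for distinct $i,j,i',j'$ absent from $P$. Hence $\omega(P'(t_i-t_j))$ has the same value for all squarefree monomials $P'$ of degree $d-1$ that avoid $i$ and $j$. It follows that there are numbers $c_j$ with
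$$\omega\Big(\prod_{j\in S}t_j\Big)=\sum_{j\in S}c_j\qquad\text{whenever }|S|=d.$$

Define $\omega_0(F)=\sum_jc_j\,(\partial F/\partial t_j)(1,1,\dots)$. This functional also satisfies (6), and $\omega'=\omega-\omega_0$ vanishes on squarefree monomials.

We show that $\omega'$ vanishes on every monomial, by downward induction on the number of distinct variables. Consider $Pt_i^e$, where $e\ge2$ and $P$ is free of $t_i$. Take two fresh indices $j,l$. The cross terms in (6) have more variables, so $\omega'(Pt_i^e)+\omega'(Pt_j^e)=0$. The same holds for the pairs $(i,l)$ and $(j,l)$. So all three values vanish.

Thus $\omega=\omega_0$, and in particular $\omega((t_1-t_2)^d)=0$. Since this holds for every such $\omega$, the polynomial $(v_1-v_2)^d$ is compressible. By symmetry, so is $t_j^d$. Hence $dc_j=\omega(t_j^d)=0$ for all $j$, and $\omega=0$. ∎

*Proof of Proposition 2.* Since $\mathcal A$ is Sidon, for each $\alpha$ there is a polynomial $\phi_\alpha$ with
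$$\phi_\alpha(v_1-v_0)=1[v_1=\alpha]-1[v_0=\alpha]\qquad(v_0,v_1\in\mathcal A).$$
Here $\phi_\alpha(0)=0$, so Lemma 4 applies. Take the direct sum of the $q$ resulting subspaces. ∎

### B. A Hard Query for a Subspace

**Proposition 3.** There is $c=c(\mathcal A)>0$ such that the following holds for small $\delta$ and $k\ge k_0(\delta)$. Let $k'\le k$, and let $V\subseteq\mathbb R^{k'}$ have dimension at most $r=\delta k$. Then there is a random $\mathbf w\in\mathcal A^{k'}$ such that $\boldsymbol\zeta=\Phi(\mathbf w)-\mathbf 1/q$ is subgaussian and
$$\mathbb E\max_{\mathbf v\in V}\operatorname{agr}(\mathbf w,\mathbf v)\le k'/q+O(\delta^{1/2+c}k).$$

*Proof.* After doubling $\delta$, we may assume $\mathbf 1\in V$. Turn each $\mathbf v\in V$ into a word by replacing its entries outside $\mathcal A$ with a star. By Fact 3, the resulting set $\mathcal C$ has $\log|\mathcal C|=\tilde O(r)$. Let $\mathcal C_0$ consist of the words with at most $\delta^{1/3}k$ stars. Put $\epsilon=\delta^{1/(6K+6)}$.

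**Claim 2.** There is a subspace $W$ of dimension at most $\epsilon k$ such that every random $\mathbf s\in\mathcal C_0$ admits $Y$ with
$$I(\mathbf s;Y)=O(\sqrt\epsilon\,r),\qquad\mathbb E\operatorname{dist}\big(\Phi(\mathbf s)-\mathbb E[\Phi(\mathbf s)\mid Y],W\big)^2=O(\sqrt\epsilon\,k).$$

Assume the claim for now, and let $\mathbf Q$ project onto $W$. Call a position *heavy* if its $q\times q$ diagonal block of $\mathbf Q$ has trace above $\sqrt\epsilon$. There are at most $\sqrt\epsilon\,k$ heavy positions. Let $\boldsymbol\zeta'$ denote $\boldsymbol\zeta$ with those positions set to zero, and define
$$\mathbf T\boldsymbol\zeta=(\boldsymbol\zeta,\ \epsilon^{-1/4}\mathbf Q\boldsymbol\zeta').$$
The map $\mathbf T$ has norm at most $\sqrt2$ on vectors supported on one position.

We choose $\mathbf w$ in $q-1$ rounds. Initially each position holds the uniform probability vector on $\mathcal A$. In round $j$, an undecided position holds the uniform vector on symbols $j,\dots,q$. This lies on the segment between the point mass at symbol $j$ and the uniform vector on the later symbols. We use Fact 1, applied to the images of these segments under $\mathbf T$, to move every undecided position to an endpoint. Each round adds a conditionally subgaussian increment, so the final $\mathbf T\boldsymbol\zeta$ is subgaussian.

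A word $\mathbf s$ with $j$ stars has $\operatorname{agr}(\mathbf w,\mathbf s)=(k'-j)/q+\langle\boldsymbol\zeta,\Phi(\mathbf s)\rangle$. So the probability that some word outside $\mathcal C_0$ has agreement above $k'/q$ is at most $|\mathcal C|e^{-\Omega(\delta^{2/3}k)}\le1/k$. Some constant word in $\mathcal C_0$ always has agreement at least $k'/q$. Thus it suffices to bound $\mathbb E\langle\boldsymbol\zeta,\Phi(\mathbf s)\rangle$, where $\mathbf s\in\mathcal C_0$ maximizes this inner product.

Generate $Y$ from $\mathbf s$ as in Claim 2. Write $\Phi=\Phi(\mathbf s)$ and $\bar\Phi=\mathbb E[\Phi\mid Y]$. Then
$$\langle\boldsymbol\zeta,\Phi\rangle=\langle\boldsymbol\zeta-\boldsymbol\zeta',\Phi\rangle+\langle\mathbf Q\boldsymbol\zeta',\Phi\rangle+\langle\boldsymbol\zeta',(\mathbf I-\mathbf Q)(\Phi-\bar\Phi)\rangle+\langle\boldsymbol\zeta',(\mathbf I-\mathbf Q)\bar\Phi\rangle.$$
Each term has the form $\langle\mathbf T\boldsymbol\zeta,\boldsymbol\theta\rangle$. In the first three, $\mathbb E\|\boldsymbol\theta\|^2=O(\sqrt\epsilon\,k)$ and $I(\boldsymbol\zeta;\boldsymbol\theta)\le\log|\mathcal C|$. In the last, $\|\boldsymbol\theta\|^2\le k$ and $I(\boldsymbol\zeta;\boldsymbol\theta)\le I(\mathbf s;Y)$. Fact 2 bounds the total expectation by $\tilde O(\epsilon^{1/4}\sqrt\delta\,k)$, which gives the proposition.

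To prove Claim 2, we work on parts of the word that contain few stars. Let $L=\lfloor\epsilon^{K+1}/\delta\rfloor$ and $m=k/L=\Theta(\epsilon^{-K-1}r)$. Assign the positions independently and uniformly to $L$ parts. We have $\epsilon^2m\gg\log|\mathcal C|$. So Chernoff's bound yields a partition in which each part $R$ has size at most $2m$ and satisfies
$$\Big|\,\|\Phi(\mathbf s_R)-\Phi(\mathbf s'_R)\|^2-\tfrac1L\|\Phi(\mathbf s)-\Phi(\mathbf s')\|^2\Big|\le\epsilon m\tag{7}$$
for all $\mathbf s,\mathbf s'\in\mathcal C$. Apply Proposition 2 to each $V_R$ to obtain $W_R$. Their direct sum $W$ has dimension at most $L\epsilon^{-K}r\le\epsilon k$.

Given any observation $Y$ of $\mathbf s$, we define a refinement $Y_R$. Let $E$ be the set of stars in $R$.

- If $|E|>\epsilon^Kr$, append a failure symbol to $Y$.
- Otherwise append $E$. Then append the observation from Proposition 2 for the conditional law of $\mathbf s_R$, with stars replaced by a fixed symbol and with $V'=V_R+\mathbb R^E$.

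This adds $O(\epsilon^Kr\log(1/\epsilon)+\epsilon r)=O(\epsilon r)$ information. For any word in $\mathcal C_0$, the failed parts cover at most $2m\delta^{1/3}k/(\epsilon^Kr)=O(\epsilon k)$ positions. Therefore
$$\sum_R\mathbb E\operatorname{dist}\big(\Phi(\mathbf s_R)-\mathbb E[\Phi(\mathbf s_R)\mid Y_R],W_R\big)^2=O(\epsilon k).\tag{8}$$

Let $\operatorname{var}(Y)=\mathbb E\|\Phi(\mathbf s)-\mathbb E[\Phi(\mathbf s)\mid Y]\|^2\le k$, and let $\operatorname{var}_R(Y)$ be the contribution of $R$. Each is half an expected squared distance between replicas. So (7) gives $|\operatorname{var}_R(Y)-\operatorname{var}(Y)/L|\le\epsilon m$ for every $Y$.

Start with a trivial $Y$. As long as some $R$ has $\operatorname{var}(Y)-\operatorname{var}(Y_R)>\sqrt\epsilon\,k$, replace $Y$ by $Y_R$. This stops within $\epsilon^{-1/2}$ steps, so $I(\mathbf s;Y)=O(\sqrt\epsilon\,r)$. At the end, every part satisfies
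$$\mathbb E\big\|\mathbb E[\Phi(\mathbf s_R)\mid Y_R]-\mathbb E[\Phi(\mathbf s_R)\mid Y]\big\|^2=\operatorname{var}_R(Y)-\operatorname{var}_R(Y_R)=O(\sqrt\epsilon\,m).$$
Summing over $R$ and using (8) proves the claim. ∎

### C. General Protocols

In a general protocol, the coordinates of $\mathbf w$ in a basis of stored columns are arbitrary linear forms. We show that most of them are sparse, up to a low-rank correction. The first step is an inequality in the style of Halász [12].

**Lemma 5.** Let $\mathbf M\in\mathbb R^{a\times k}$ have rank $a$, and let $\mathbf w$ be uniform on $\mathcal A^k$. One can delete at most $3a$ columns so that the remaining rank $t$ satisfies
$$\Pr[\mathbf M\mathbf w=\mathbf 0]\le q^{-a}(3/4)^t.$$

*Proof.* Choose sets of columns $I_1,\dots,I_4$ in turn, each a basis for the span of the columns not yet chosen. Delete the first three sets, so that $t=|I_4|$. Extend $I_4$ to a basis using a set $I'\subseteq I_1$ of size $a-t$.

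Modulo the span of $I'$, the sets $I_1\setminus I'$, $I_2$, $I_3$, $I_4$ contain four disjoint bases. Let $p_1,\dots,p_4$ be the laws of their contributions to $\mathbf M\mathbf w$ in this quotient. Each is an injective linear image of the uniform law on $\mathcal A^t$. Write $\check p_j$ for the reflection of $p_j$.

A Sidon set has $2q^2-q$ additive quadruples, so $\|p_j*\check p_j\|^2=\rho^t$, where $\rho=(2q-1)/q^3\le3/(4q)$. Hence $\|p_1*p_2\|^2=\langle p_1*\check p_1,\,p_2*\check p_2\rangle\le\rho^t$, and
$$\|p_1*p_2*p_3*p_4\|_\infty\le\|p_1*p_2\|\,\|p_3*p_4\|\le\rho^t.$$
So the equation holds in the quotient with probability at most $\rho^t$. That event does not involve $\mathbf w_{I'}$, and at most one value of $\mathbf w_{I'}$ completes a solution. This gives a further factor $q^{-(a-t)}$. ∎

The next proof infers low-rank structure from a random submatrix, as in rank testing [13]. From here on, $\delta$ is small and $k$ is large in terms of $\delta$.

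**Lemma 6.** Let $\mathbf M\in\mathbb R^{k\times k}$ be invertible. Suppose that $\mathbf M\mathbf w$ has at least $k/q$ zeros for all $\mathbf w$ in a subset of $\mathcal A^k$ of density $e^{-\tilde O(\delta k)}$. Then, after deleting $\tilde O(\delta^{0.6}k)$ columns, we can write the matrix as $\mathbf L+\mathbf S$ with $\operatorname{rank}\mathbf L=\tilde O(\delta k)$.

Moreover, all but $\tilde O(\delta^{1/20}k)$ rows of $\mathbf S$ can be designated *short*, so that each short row has at most $\delta^{-1/20}$ nonzeros, and each column has at most $\delta^{-2/3}$ nonzeros in short rows.

*Proof.* Draw $\mathbf w$ uniformly from the given subset. Let $a=\lceil\delta^{2/3}k\rceil$. Draw $\mathbf j=(j_1,\dots,j_a)$ independently and uniformly from the zero positions of $\mathbf M\mathbf w$. Let $J$ be the set of drawn rows, and let $t(J)$ be the rank given by Lemma 5 for these rows. Writing $H$ for entropy, we have
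$$\mathbb E\big[|J|\log q+t(J)\log\tfrac43\big]-\tilde O(\delta k)\ \le\ I(\mathbf w;\mathbf j)\ \le\ H(\mathbf j)-a\log(k/q).$$
Also $a-\mathbb E|J|\le qa^2/k=O(\delta k)$. Since $H(\mathbf j)\le a\log k$, it follows that
$$\mathbb E\,t(J)=\tilde O(\delta k),\qquad a\log k-H(\mathbf j)=\tilde O(\delta k).\tag{9}$$

Form two independent sets $C,C'$, each containing every column independently with probability $p=\delta^{1/3}$. Then
$$\mathbb E\operatorname{rank}\mathbf M_{J,\,C\cup C'}\le\mathbb E\,t(J)+6ap=\tilde O(\delta k).\tag{10}$$
Choose $u\in[a]$ uniformly, and put $J'=\{j_1,\dots,j_{u-1}\}$. By (10), on the columns $C\cup C'$, row $j_u$ lies outside the span of the rows $J'$ with probability $\tilde O(\delta^{1/3})$.

Delete each column whose restriction to $J'$ is outside the column span of $\mathbf M_{J',C}$. To count these, consider the columns of $\mathbf M_{J',C}$ that are outside the span of its other columns. Their number is at most its rank. Their expected number is at least $p$ times the expected number of deleted columns. So we delete $\tilde O(\delta^{2/3}k)$ columns in expectation.

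Fix a column basis of $\mathbf M_{J',C}$. On the rows $J'$, every surviving column is a linear combination of this basis. Use the same combinations on all rows to define $\mathbf L$, and let $\mathbf S$ be the remainder. By (10), $\mathbb E\operatorname{rank}\mathbf L=\tilde O(\delta k)$. The matrix $\mathbf S$ depends only on $J'$ and $C$.

Call a row of $\mathbf S$ *long* if it has more than $\delta^{-1/20}$ nonzeros, and short otherwise. If $C'$ meets the support of row $j_u$ of $\mathbf S$, then a column relation that holds on $J'$ fails on $j_u$. In that case row $j_u$ is outside the span of the rows $J'$ on $C\cup C'$. For a long row, $C'$ meets the support with probability $\Omega(p\,\delta^{-1/20})$. Thus $j_u$ is long with probability $\tilde O(\delta^{1/20})$.

By (9), the chain rule and Pinsker's inequality, the law of $j_u$ given $u$ and the earlier draws has expected total variation distance $\tilde O(\delta^{1/6})$ from uniform. So the expected fraction of long rows is $\tilde O(\delta^{1/20})$.

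By Markov's inequality, some choice of $J'$ and $C$ satisfies all three of our expectation bounds up to a constant factor. Finally, delete the columns with more than $\delta^{-2/3}$ nonzeros in short rows. There are at most $\delta^{2/3-1/20}k\le\delta^{0.6}k$ of them. ∎

*Proof of Theorem 2(b).* Consider a protocol $\mathbf D$ with $n\le(1+2\delta)k$ and $\ell\le(1-1/q)k$. We show that $k-\ell\le k/q+O(\delta^{1/2+c}k)$.

*Step 1: Reduction to sparse forms.* The matrix $\mathbf D$ has rank $k$. Each query is $\ell$-sparse in some basis of its columns, and there are at most $\binom nk=e^{\tilde O(\delta k)}$ bases. So Lemma 6 applies to the inverse $\mathbf M$ of one of these bases.

For every query $\mathbf w$, the vector $\mathbf M\mathbf w$ is within Hamming distance $\ell$ of the image under $\mathbf M$ of the span of the other $n-k$ columns. Fix the variables of the columns deleted in Lemma 6 to any values in $\mathcal A$. Let $V$ be spanned by that image, the columns of $\mathbf L$, and the contribution of the fixed variables. Then $\dim V=\tilde O(\delta k)$.

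The matrix $\mathbf S$ has rank $k-\tilde O(\delta^{0.6}k)$. Keep a maximal independent set of its rows, and restrict $V$ accordingly. Every assignment $\mathbf w$ of the remaining variables now satisfies
$$\max_{\mathbf v\in V}\operatorname{agr}(\mathbf S\mathbf w,\mathbf v)\ge k-\ell-\tilde O(\delta^{0.6}k).\tag{11}$$

*Step 2: Three kinds of rows.* A *single* is a short row with one nonzero. A *link* is a short row $\mathbf S_i$ with two nonzeros that takes some value $z_i$ with probability $1/q$ under uniform $\mathbf w$. All other rows are *exceptional*.

A form $\alpha w_1+\beta w_2$ with $\alpha\beta\ne0$ takes the value $z$ with probability $1/q$ exactly when $z-\beta\mathcal A=\alpha\mathcal A$. This holds for at most one $z$, and every other value has probability at most $1/q-1/q^2$. By conditioning on the further variables, a form in three or more variables takes each value with probability at most $1/q-1/(2q^2)$.

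We use this to show that exceptional rows are few. For uniform $\mathbf w$ and fixed $\mathbf v$, the agreement on short rows has bounded differences whose squares sum to at most $\delta^{-2/3-1/20}k$. A short row takes at most $q^{\delta^{-1/20}}$ values. So by Fact 3, only $e^{\tilde O(\delta^{19/20}k)}$ choices of $\mathbf v$ matter.

By McDiarmid's inequality, the expected maximum of this agreement exceeds its largest mean by $O(\delta^{0.1}k)$. Each short exceptional row lowers that mean by $\Omega(1)$. Comparing with (11), and counting long rows as full agreements, we find that the number $b$ of exceptional rows is $\tilde O(\delta^{1/20}k)$.

*Step 3: The query.* The singles use distinct variables, which form a set $\mathcal I$. Restrict $V$ to the singles and rescale its coordinates by their coefficients. Choose $\mathbf w_{\mathcal I}$ by Proposition 3, with $\tilde O(\delta)$ in place of $\delta$. Choose all other variables independently and uniformly.

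The expected maximum agreement on the singles is then at most $|\mathcal I|/q+\tilde O(\delta^{1/2+c}k)$. Since the rows of $\mathbf S$ are independent, the other rows stay independent when restricted to the variables outside $\mathcal I$.

*Step 4: Exceptional rows.* Let $N$ be the maximum agreement on these rows, and let $d=\dim V$. For $j$ given rows to agree with some $\mathbf v\in V$, the uniform variables must satisfy at least $j-d$ independent linear equations. Thus $\mathbb E\binom Nj\le\binom bjq^{d-j}$, and for $0<x\le1$,
$$\mathbb E(1+x)^N\le q^d(1+x/q)^b.$$
Jensen's inequality with $x=\delta^{19/40}$ gives
$$\mathbb EN\le b/q+O(xb+d/x)=b/q+\tilde O(\delta^{21/40}k).$$

*Step 5: Links.* View the links as edges between variables, with all of $\mathcal I$ merged into one special vertex. By independence, any set of links touches at least that many ordinary vertices. So there are no loops, each component has at most one cycle, and the links split into two forests.

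For each value of one variable of a link, exactly one value of the other gives $\mathbf S_i\mathbf w=z_i$. In expectation, then, a fraction $1/q$ of the links equal $z_i$. For $\mathbf v\in V$, let $T$ be the set of links with $v_i\ne z_i$. The additional agreement of $\mathbf v$ is
$$\Delta_{\mathbf v}=\sum_{i\in T}\big(1[\mathbf S_i\mathbf w=v_i]-1[\mathbf S_i\mathbf w=z_i]\big).$$
By Fact 3, there are only $e^{\tilde O(\delta k)}$ distinct functions $\Delta_{\mathbf v}$. We consider two cases.

Suppose $|T|\le\delta^{1/6}k$. Root each tree of each forest, using the special vertex where it is present. Reveal the variables from the roots outward. Each edge then has a fresh uniform variable, so its term has nonpositive conditional mean. Azuma's inequality on each forest gives
$$\Pr[\Delta_{\mathbf v}>\delta^{0.55}k]\le2e^{-\Omega(\delta^{14/15}k)}.$$

Suppose $|T|>\delta^{1/6}k$. The two variables of each link are independent and uniform, so $\mathbb E\Delta_{\mathbf v}\le-|T|/q^2$. Given the variables outside $\mathcal I$, the function $\Delta_{\mathbf v}$ is affine in $\Phi(\mathbf w_{\mathcal I})$, with squared coefficient norm $O(\delta^{-2/3}|T|)$. Its conditional mean has bounded differences, with the same bound on their sum of squares. Subgaussianity and McDiarmid's inequality give
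$$\Pr[\Delta_{\mathbf v}>0]\le2e^{-\Omega(\delta^{2/3}|T|)}\le2e^{-\Omega(\delta^{5/6}k)}.$$

A union bound over both cases shows that $\mathbb E\max_{\mathbf v}\Delta_{\mathbf v}=O(\delta^{0.55}k)$.

Adding Steps 3–5, the left side of (11) has expectation at most $k/q+O(\delta^{1/2+c}k)$, after decreasing $c>0$ to absorb the logarithms and the other error terms. Hence $k-\ell\le k/q+O(\delta^{1/2+c}k)$. Letting $k\to\infty$ proves the theorem. ∎

The best exponent for a given Sidon set remains open. By Theorem 2(b) and Proposition 1, it exceeds $1/2$ but can be arbitrarily close to $1/2$.
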